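# How good can a sparse model of natural images be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Image priors are often built by passing the outputs of linear filters through heavy-tailed potentials that peak at zero. Weiss and Freeman argued that such filters should respond rarely to images, but their bounds evaluate one model at a time. They leave open how high the likelihood can go when filters and potentials are unrestricted, and whether the "inverted" potentials of Zhu and Mumford achieve anything that more filters could not.

We answer both questions to leading order in the dynamic range $\kappa$. (1) For an arbitrary image distribution, we give a formula for the best log likelihood of any product of Gaussian scale mixtures. It uses only quantiles of filter outputs and is accurate to $O(\ln\ln\kappa)$ nats per pixel, on a scale of $\ln\kappa$. The same ceiling holds for positively coupled variances and for concave pooling networks of any depth. (2) On images formed by occlusion, a single filter reaches this ceiling, which lies a constant multiple of $\ln\kappa$ below the true likelihood. Inverted potentials close the gap. On dead leaves images, maximum likelihood provably yields an upright potential for fine derivatives and an inverted one for coarse derivatives.

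## 1. Introduction

A large family of image priors has the form

$$p(x)=\frac1Z\prod_i\Psi_i(w_i^Tx).\tag{1}$$

When the $w_i$ are the translates of a bank of filters, this is a Field of Experts (FOE) [17]. The usual potentials are Gaussian scale mixtures (GSMs), $\Psi(z)=\int e^{-\tau z^2/2}d\mu(\tau)$ with $\mu$ a finite measure on $[0,\infty)$. Laplace and Student T potentials are examples. Zhu and Mumford [21] instead learned potentials of free shape, and found that those of coarse derivatives turn upside down.

Weiss and Freeman [20] bounded $\ln Z$ for a given GSM model and concluded that good filters fire rarely on images and often on other signals. They attributed inversion to the $1/f$ spectrum together with the bounded range of intensities. The gap between their bounds grows with the number of filters and depends on the potentials, so it does not control the best model in the class.

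Later evidence on the limits of these models has been empirical. Independent components improve little on other whitening bases [6]. In the comparison of [19], likelihoods saturate with model size and a product of Student T experts is competitive with two-layer models. Gaussian mixtures do remarkably well, which Zoran and Weiss traced to occlusion [23]. More flexible potentials help with texture [8] and restoration [4]. On the other hand, Gao and Roth argued that the weaknesses of filter-based models come from the learning procedure [7].

The closest theory does not settle the matter. With all filters and arbitrary potentials, equation 1 can match any distribution in the limit [22], but this says nothing about potentials that peak at zero. Brascamp–Lieb inequalities [3] bound $Z$ from above. They can therefore show that one model is good, but not that every model is bad.

In this paper we determine the best likelihood of the whole class (Theorem 1). We then show that occlusion defeats the class and that inverted potentials repair it (Theorem 2). Finally, we derive the Zhu–Mumford pattern of signs from occlusion alone (Theorem 3).

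## 2. Analysis

Let $x$ be a random image with $n$ pixels, and write $\langle\cdot\rangle$ for expectation. A model is an energy $E$ with $Z=\int e^{-E}<\infty$. Its log likelihood per pixel is

$$L=-\frac1n\big(\langle E(x)\rangle+\ln Z\big).$$

Our upper bound covers more than products. Borrowing a word from [9], we call a model **cooperative** if

$$E(x)=\Phi\big((w_1^Tx)^2,\dots,(w_M^Tx)^2\big),$$

where the $w_i$ are nonzero and $\Phi:[0,\infty)^M\to\mathbb R$ is continuous, nondecreasing, concave and submodular. Submodular means $\Phi(a\wedge b)+\Phi(a\vee b)\le\Phi(a)+\Phi(b)$, with minima and maxima taken coordinatewise. The number of filters $M$ is arbitrary.

**Observation 1:** The following models are cooperative.

1. Products of GSM potentials.
2. Hidden variance models $e^{-\Phi(y)}=\int\pi(\tau)e^{-\tau^Ty/2}d\tau$, where $\pi$ is a log-supermodular density or mass function on nonnegative precisions.
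3. Networks of any depth on the squared outputs, in which each unit applies a smooth, concave, nondecreasing function to a nonnegative combination of its inputs. These are the deep submodular functions of [1], and they include topographic products of Student T experts [16].

**Proof:** A log Laplace transform is convex and, for $\tau\ge0$, nonincreasing. A sum of univariate functions is submodular, which gives the first case. In the second, $\pi(\tau)e^{\tau^Tz/2}$ is log-supermodular in $(\tau,z)$, and integrating out variables preserves log-supermodularity [10]. Put $z=-y$. In the third, composition preserves monotonicity and concavity, and the chain rule keeps every second partial derivative nonpositive. ∎

All our upper bounds for restricted classes use the following form of Jensen's inequality.

**Observation 2:** If $y\sim N(0,\Sigma)$, then $\ln Z\ge\frac12\ln\det(2\pi e\Sigma)-\langle E(y)\rangle$.

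### 2.1. The likelihood ceiling

We assume only that, for some $\kappa\ge3$,

$$\langle\|x\|^2\rangle\le n,\qquad \Pr(|u^Tx|\le1)\le\kappa/\|u\|\quad\text{for all }u\ne0.\tag{2}$$

The first condition fixes the units. The second holds whenever the images contain independent Gaussian noise of standard deviation $1/\kappa$.

Filters are taken from a dictionary $\mathcal W\subseteq\mathbb R^n$ that is closed, invariant under scaling and contains the single-pixel filters. It may be all of $\mathbb R^n$. For $0<t<1$, the filters that are **quiet at level $t$** are

$$\mathcal U_t=\{u\in\mathcal W:\Pr(|u^Tx|\le1)\ge t\}.$$

This set is closed by Fatou's lemma, and its elements have norm at most $\kappa/t$. Define

$$g(t)=\frac1n\max_{u_1,\dots,u_n\in\mathcal U_t}\ln|\det(u_1,\dots,u_n)|,\qquad G=\int_0^1g(t)\,dt-\frac12\ln2\pi .$$

We call $G$ the **ceiling**. The function $g$ is nonincreasing. Chebyshev's inequality for the pixel filters and Hadamard's inequality give

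$$\tfrac12\ln(1-t)\le g(t)\le\ln(\kappa/t).\tag{3}$$

**Theorem 1:** Suppose that equation 2 holds.

(a) Every cooperative model with filters in $\mathcal W$ has $L\le G$.

(b) For every integer $K\ge2$, some product of $Kn$ GSM experts with filters in $\mathcal W$ has

$$L\ge G-\frac{2\ln\kappa}{K}-\frac32\ln K-3.$$

Part (b) is proved in section 3. Part (a) needs only $\langle\|x\|^2\rangle<\infty$ in place of the first condition. It rests on two classical facts, whose proofs we include. The first is Lorentz's rearrangement inequality [14]. The second combines the Kiefer–Wolfowitz theorem [11] with a determinant estimate used by Nikolov [15].

**Sorting Lemma:** Let $y$ be a random vector in $[0,\infty)^M$, and let $Q(t)$ list the $t$-quantiles of its coordinates. Then $\langle\Phi(y)\rangle\ge\int_0^1\Phi(Q(t))\,dt$.

**Proof of Lemma:** Pass $m$ independent copies of $y$ through a sorting network whose comparators replace $(a,b)$ by $(a\wedge b,a\vee b)$. This sorts every coordinate and never increases the sum of the values of $\Phi$. Hence $\langle\Phi(y)\rangle\ge\langle\int\Phi(Q_m(t))dt\rangle$, where $Q_m$ lists the empirical quantiles. For all but countably many $t$, $Q_m(t)\to Q(t)$ almost surely. Since $\Phi\ge\Phi(0)$, Fatou's lemma applies. ∎

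**Ellipsoid Lemma:** For each $t$ there is a positive definite matrix $A_t$ such that $u^TA_t^{-1}u\le1$ for all $u\in\mathcal U_t$, and $\ln\det A_t\le n+2ng(t)$.

**Proof of Lemma:** Let $A_t$ maximize the determinant over the compact convex set of matrices $\sum_ic_iu_iu_i^T$ with $u_i\in\mathcal U_t$, $c_i\ge0$ and $\sum c_i=n$. The derivative of $\ln\det$ in the direction $nuu^T-A_t$ is $n(u^TA_t^{-1}u-1)$, and it cannot be positive. By the Cauchy–Binet formula,

$$\det A_t\le e^{2ng(t)}\sum_{|B|=n}\prod_{i\in B}c_i\le e^{2ng(t)}\frac{n^n}{n!}\le e^{2ng(t)+n}.\qquad∎$$

**Proof of Theorem 1(a):** Let $Q_i(t)$ be the $t$-quantile of $(w_i^Tx)^2$. It is positive by equation 2, and $w_i/\sqrt{Q_i(t)}\in\mathcal U_t$. Thus $y\sim N(0,A_t^{-1})$ satisfies $\langle(w_i^Ty)^2\rangle\le Q_i(t)$ for every $i$. Concavity and monotonicity give $\langle E(y)\rangle\le\Phi(Q(t))$. By Observation 2,

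$$\ln Z+\Phi(Q(t))\ge n\big(\tfrac12\ln2\pi-g(t)\big).$$

Integrate over $t$ and apply the Sorting Lemma. ∎

**Corollary 1:** On any distribution satisfying equation 2, some product of $n\lceil\ln\kappa\rceil$ GSM experts is beaten by no cooperative model, of any size or depth, by more than $\frac32\ln\lceil\ln\kappa\rceil+5$ nats per pixel.

Suppose now that the data and the dictionary are invariant under cyclic shifts. Averaging the energy constructed in section 3 over all shifts preserves $\langle E(x)\rangle$ and, by Hölder's inequality, does not increase $Z$. So a GSM FOE also achieves the bound in (b), though it may need many distinct filters.

In this case $A_t$ commutes with shifts, because strict concavity of $\ln\det$ makes it unique. Let $S_t$ be the power spectrum of $N(0,A_t^{-1})$. The Fourier transforms $U_i$ of the filters that make up $A_t$ then satisfy

$$\sum_i\frac{c_i}{n}|U_i(\omega)|^2=\frac1{S_t(\omega)}.$$

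Weiss and Freeman obtained a condition of this form for Gaussian potentials. The non-Gaussian ceiling involves one such condition for each quantile.

### 2.2. Images with occlusion

Consider a stationary random partition of $\mathbb Z^2$ into finite regions, and put the pixels in raster order. Call a pixel *isolated* if it is a region by itself, and let $I_p$ be the indicator that $p$ is isolated. We call the partition a **mosaic** if:

- (A1) $\langle I_0\rangle>0$, and $\mathrm{Cov}(I_0,I_p)\to0$ as $|p|\to\infty$.
- (A2) For each $v\ne0$, with positive probability $0$ is isolated and $v$ is not the first pixel of its region.

Give each region an independent $N(0,1)$ gray level, add white Gaussian noise of standard deviation $\sigma=1/\kappa$, and observe a square of $n$ pixels.

A filter $w$ is now a nonzero function on $\mathbb Z^2$ with finitely many taps. Given the partition, its output is Gaussian with variance

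$$s(w)^2+\sigma^2\|w\|^2,\qquad s(w)^2=\sum_{\text{regions }R}\Big(\sum_{p\in R}w_p\Big)^2.$$

The filter is *silent* if $s(w)=0$, and otherwise it *fires*. Let $\rho(w)$ be the probability of silence, and put $\rho^*=\sup_w\rho(w)$. Let $d$ be the probability that a pixel is the first of its region, which is the number of regions per pixel.

Each FOE below includes the fixed energy term $\|x\|^2$ and applies its filters everywhere outside a margin of bounded width. The notation $o(1)$ refers to $n,\kappa\to\infty$ at any relative speed. Constants in $O(\cdot)$ do not depend on $n$ or $\kappa$.

**Theorem 2:** For every mosaic the following hold.

(a) Some filter $w^*$ attains $\rho^*$, and $\rho^*<1-d$.

(b) Uniformly over all cooperative models, and over all products of potentials that are nonincreasing functions of $|z|$,

$$L\le(\rho^*+o(1))\ln\kappa.$$

The filters may have any number and size. The Student T FOE with the single filter $w^*$ achieves equality.

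(c) Every model has $L\le(1-d)\ln\kappa$. For each $\epsilon>0$, an FOE with a fixed finite bank of filters, and Student T potentials with exponents of both signs, achieves $L\ge(1-d-2\epsilon-o(1))\ln\kappa$.

The main difficulty in (b) is that the filters may grow and change with $n$ and $\kappa$. The following lemma deals with this.

**Silent Filter Lemma:** The supremum $\rho^*$ is attained. For every $\epsilon>0$ there is $c\in(0,1]$ such that $\Pr(s(w)\le c\|w\|)\le\rho^*+\epsilon$ for all filters $w$.

**Proof of Lemma:** Let $\rho_0=\lim_{c\downarrow0}\sup_{\|w\|=1}\Pr(s(w)\le c)$. By (A2), some pair of pixels shares a region with positive probability, so $\rho_0\ge\rho^*>0$. It suffices to find a filter with $\rho(w)\ge\rho_0$.

For weights $a_p\ge0$ summing to one, and any integer $r\ge0$,

$$\mathrm{Var}\Big(\sum a_pI_p\Big)\le(2r+1)^2\max_pa_p+\sup_{|v|_\infty>r}|\mathrm{Cov}(I_0,I_v)|.$$

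Chebyshev's inequality and (A1) therefore give

$$\Pr\Big(\sum a_pI_p\le\langle I_0\rangle/2\Big)\to0\quad\text{as }\max_pa_p\to0.\tag{4}$$

Choose unit filters $w_k$ with $\Pr(s(w_k)\le1/k)\to\rho_0$. Since $s(w)^2\ge\sum_pw_p^2I_p$, equation 4 shows that their largest taps stay bounded away from zero. Shift these taps to the origin and pass to a subsequence converging pointwise to some $w\ne0$.

With probability at least $\rho_0$, we have $s(w_k)\le1/k$ infinitely often. Regions are finite, so on this event $w$ sums to zero on every region. In particular, no pixel in its support is isolated. Applying equation 4 to uniform weights on finite subsets of the support shows that the support is finite. Hence $w$ is a filter with $\rho(w)\ge\rho_0$. ∎

**Proof of (a):** Since $\rho^*>0$, the filter $w^*$ has at least two taps. Let $p$ be the first and $q$ the last. If $q$ is the first pixel of its region, that region contains no other tap and $w^*$ fires. This event has probability $d$. The filter also fires when $p$ is isolated and $q$ is not first. This is a disjoint event of positive probability by (A2). So $1-\rho^*>d$. ∎

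**Proof of (b):** Fix a small $\epsilon$ and take $c$ from the lemma. Then

$$\Pr(|u^Tx|\le1)\le\rho^*+\epsilon+\frac1{c\|u\|}.$$

Hence $g(t)\le\ln(1/c\epsilon)$ for $t\ge\rho^*+2\epsilon$. For smaller $t$ we use $g(t)\le\ln(\kappa/t)$. By Theorem 1(a), every cooperative model has

$$L\le(\rho^*+2\epsilon)\ln\kappa+1+\ln(1/c\epsilon).$$

For products of nonincreasing potentials, put $t=\rho^*+\epsilon$. Let $y$ be $N(0,\sigma^2I)$ with probability $t$ and $N(0,(\sigma^2+c^2)I)$ otherwise. By the lemma, $|w^Ty|$ is stochastically smaller than $|w^Tx|$ for every $w$, so $\langle E(y)\rangle\le\langle E(x)\rangle$. Averaging Observation 2 over the two components gives $L\le t\ln\kappa+\ln(1/c)$.

For the lower bounds, we use the Student T energy $\ell(z)=\frac12\ln(1+\kappa^2z^2)$. For any fixed filter,

$$\langle\ell(w^Tx)\rangle=(1-\rho(w))\ln\kappa+O(1).\tag{5}$$

Indeed, on silence the law of $\kappa w^Tx$ does not depend on $\kappa$. Otherwise $s(w)$ takes finitely many positive values, and $\ln|z|\le\ell(z)-\ln\kappa\le z^2/2$. Also, splitting the integral at $|z-z_0|=1$ gives

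$$\sup_{z_0}\int e^{-z^2/2-\ell(z-z_0)}dz=O\Big(\frac{\ln\kappa}{\kappa}\Big).\tag{6}$$

Scale $w^*$ so that its last tap equals one, and apply $\ell$ to it at the $n'=n-O(\sqrt n)$ positions where it fits. Each pixel is the last tap of at most one translate. Integrating the pixels in reverse raster order with equation 6 gives $\ln Z\le-n'\ln\kappa+O(n\ln\ln\kappa)$. Equation 5 now yields $L\ge(\rho^*-o(1))\ln\kappa$. ∎

**Proof of (c):** For any model, $-nL$ is at least the entropy of $x$, and hence at least its entropy given the partition. The conditional covariance has one eigenvalue of size at least one for each region that meets the square. Its other eigenvalues equal $\sigma^2$. On average at least $dn$ regions meet the square, so $L\le(1-d)\ln\kappa$.

For the construction, choose a finite nonempty set $N$ of pixels preceding $0$ that misses the region of $0$ with probability at most $d+\epsilon$. Choose an integer $J$ so large that $\delta=|N|2^{|N|}/J$ is at most $\min(\epsilon,1/(4|N|))$. For each nonempty $A=\{a_1,\dots,a_k\}\subseteq N$ and $1\le j\le J$, define

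$$w_{A,j}^Tx=\sum_{i=1}^kj^{\,i}(x_{a_i}-x_0),\qquad E_0(x)=\sum_{A}\frac{(-1)^{|A|+1}}{J}\sum_{j=1}^J\ell(w_{A,j}^Tx).$$

The model is $\|x\|^2$ plus the $n'=n-O(\sqrt n)$ translates of $E_0$ that fit in the square. Its potentials are inverted when $|A|$ is even. We use the following inclusion–exclusion identity twice:

$$\sum_{\emptyset\ne A\subseteq N}(-1)^{|A|+1}\max_{a\in A}t_a=\min_{a\in N}t_a.\tag{7}$$

First, the taps of $w_{A,j}$ on $A$ are positive, so it is silent exactly when $A$ lies in the region of $0$. Let $t_a$ indicate that $a$ is outside that region. Equations 5 and 7 give

$$\langle E_0(x)\rangle\le(d+\epsilon)\ln\kappa+O(1).\tag{8}$$

Second, for an arbitrary vector $x$, let $t_a=\ell(x_a-x_0)$ and $T_A=\max_{a\in A}t_a$. Multiplying $z$ by a fixed nonzero constant changes $\ell(z)$ by $O(1)$. So $0\le\ell(w_{A,j}^Tx)\le T_A+O(1)$ for every $j$. Any $|A|$ of the $J$ filters form an invertible Vandermonde system in the differences $x_a-x_0$. Hence all but at most $|A|-1$ of them satisfy $\ell(w_{A,j}^Tx)\ge T_A-O(1)$. The average over $j$ is thus within $|N|T_N/J+O(1)$ of $T_A$, and equation 7 gives

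$$E_0(x)\ge\min_{a\in N}\ell(x_a-x_0)-\delta T_N-O(1).$$

Since $T_N\le\ln\kappa+\sum_{a\in N}(x_a^2+x_0^2)$, the translates of $\delta T_N$ sum to at most $\delta n\ln\kappa+\|x\|^2/2$. Therefore

$$Z\le e^{O(n)}\kappa^{\delta n}\int e^{-\|x\|^2/2}\prod_p\sum_{a\in N}e^{-\ell(x_{p+a}-x_p)}dx.$$

Integration in reverse raster order gives $\ln Z\le-(n'-\delta n)\ln\kappa+O(n\ln\ln\kappa)$. Combine this with equation 8. ∎

The alternating signs here play the same role as the counting numbers in Kikuchi's cluster method [12].

### 2.3. Dead leaves and the Zhu–Mumford potentials

In the scale-invariant dead leaves model [13], disks arrive as a Poisson process with uniform centers and radius density $r^{-3}$ on $[r_0,r_1]$. Each pixel belongs to the first disk that covers it. We take $0<r_0\le1/8$ and $2\le r_1<\infty$.

This is a mosaic. A disk of radius below $1/2$ covers at most one pixel, and distant $I_p$ are independent, which gives (A1). For (A2), let $v'\ne0$ be the left or upper neighbor of $v$. With positive probability, the first disk to meet $\{0,v,v'\}$ is a small one over $0$ and the next covers both $v$ and $v'$.

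**Observation 3:** For dead leaves, the derivative $[1,-1]$ attains $\rho^*$. Every filter with at least four taps has $\rho(w)<\rho^*$.

**Proof:** A filter whose taps have nonzero sum always fires, so suppose the sum is zero. Divide the disks that meet the taps into three classes: those covering all taps, those covering a subset with nonzero sum, and the rest. Let their measures be $a$, $b$ and $c$. For the derivative these are $a_0$, $b_0$ and $0$, and its silence probability is $\rho=a_0/(a_0+b_0)$.

We show $\rho(w)\le\rho$ by induction on the number of taps. Condition on the first disk to meet them. A disk of the third class leaves a smaller filter to be covered by a fresh process, so

$$\rho(w)\le\frac{a+c\rho}{a+b+c}.$$

It suffices to show that $a\le a_0$ and $b\ge b_0$, the latter strictly for four or more taps.

The measure of disks containing two given pixels is largest when they are adjacent. This gives $a\le a_0$. It also shows that the disks containing exactly one of two given pixels have measure at least $b_0$. With two or three taps, every proper nonempty subset has nonzero sum, so $b\ge b_0$.

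With four or more taps, disks of radius below $1/2$ already give $b\ge4\pi\ln\frac1{2r_0}$. A disk of radius $r$ and its unit translate have symmetric difference of area at most $4r$, so

$$b_0\le2\pi\ln\frac1{2r_0}+\int_{1/2}^\infty4r^{-2}dr=2\pi\ln\frac1{2r_0}+8.$$

Since $2\pi\ln4>8$, we get $b>b_0$. ∎

**Corollary 2:** On dead leaves images, no cooperative model improves at leading order on an FOE with one horizontal derivative.

We now consider a two-scale version of the experiment of Zhu and Mumford. The *fine* filters are the horizontal and vertical derivatives. The *coarse* filters are the differences between the sums over two adjacent $2\times2$ blocks, in both orientations. Each filter is applied wherever it fits, with energy $E_f$ or $E_c$ according to its scale. These two functions are arbitrary, provided they are integrable under the data. Define the **depth** of each by

$$\Delta_k=\langle E_k(w_k^Tx)\mid w_k\text{ fires}\rangle-\langle E_k(w_k^Tx)\mid w_k\text{ is silent}\rangle,\qquad k\in\{f,c\}.$$

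A potential that decreases with $|z|$ has nonnegative depth. Negative depth means that responses are preferred to silence. Both output histograms are mixtures of zero-mean Gaussians, so both peak at zero.

**Theorem 3:** For dead leaves with $n$ and $\kappa$ large enough, every pair $(E_f,E_c)$ whose likelihood $L$ is within one of the supremum satisfies

$$\Delta_f\ge\frac{\ln\kappa}2,\qquad\Delta_c\le-\frac{\ln\kappa}{200}.$$

The proof uses a fact about the square grid.

**Counting Lemma:** Let $S$ be a finite set of nearest-neighbor edges. Let $r$ be the number of edges in a spanning forest of $S$, and let $F$ be the number of $2\times4$ and $4\times2$ pixel blocks with all their edges in $S$. With $\beta=1/192$,

$$r\ge(\tfrac12+\beta)|S|-\beta F.$$

**Proof of Lemma:** Suppose that $S$ touches $V$ pixels. Let $T=4V-2|S|$, which is the sum of $4-\deg p$ over these pixels. A component occupying $i$ rows and $j$ columns contributes at least $2(i+j)\ge6$ to $T$. Hence

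$$r\ge V-T/6=|S|/2+T/12.$$

There are $2V$ blocks whose top left pixel is touched. If such a block lacks an edge, it contains a touched pixel of degree below four. There are at most $T$ such pixels, and each lies in 16 blocks. So $F\ge2V-16T\ge|S|-16T$. Eliminating $T$ gives the lemma. ∎

**Proof of Theorem 3:** Let $\rho_f$ and $\rho_c$ be the silence probabilities. One disk can cover a whole coarse filter, so Observation 3 gives $0<\rho_c<\rho_f$.

We first exhibit a good model. With $\eta=(\ln\kappa)/\kappa$, take

$$E_f(z)=-(\tfrac12+\beta)\ln\kappa\cdot1_{|z|\le\eta},\qquad E_c(z)=\beta\ln\kappa\cdot1_{|z|\le8\eta}.$$

Split the integral for $Z$ according to the set $S$ of edges whose derivative is at most $\eta$ in magnitude. Every block counted by $F$ has coarse output at most $8\eta$ in magnitude. Integrating along a spanning forest bounds the contribution of $S$ by

$$\kappa^{(1/2+\beta)|S|-\beta F}(2\eta)^r\pi^{(n-r)/2}\le(2\ln\kappa)^n,$$

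where we used the lemma. There are at most $4^n$ sets $S$, so $\ln Z\le n\ln(8\ln\kappa)$. Under the data, the means of the two indicators tend to $\rho_f$ and $\rho_c$. Thus

$$\sup L\ge\big(\rho_f+2\beta(\rho_f-\rho_c)-o(1)\big)\ln\kappa.\tag{9}$$

Next we bound the likelihood of an arbitrary pair. A fine filter that fires has $s^2=2$, and a coarse one has $2\le s^2\le32$. Consider three independent Gaussian fields on pixels $(i,j)$, where $\xi_1,\xi_2,\xi_3$ are independent standard normals.

| Field | Fine output variance | Coarse output variance |
|---|---|---|
| unit white noise | 2 | 8 |
| $\sqrt2\big(\xi_1\cos\frac{\pi(i+j)}3+\xi_2\sin\frac{\pi(i+j)}3\big)$ | 2 | 54 |
| $\xi_3(-1)^{i+j}/\sqrt2$ | 2 | 0 |

Add them with coefficients $\frac12$, $\sqrt\theta$ and $\sqrt{3/4-\theta}$, where $\theta=(s^2-2)/54$. The sum has fine variance $2$ and coarse variance $s^2$ in both orientations. Its covariance is at least $I/4$ and its pixel variance is at most $2$.

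Draw $s$ from the law of a coarse filter conditioned to fire, and add white noise of standard deviation $\sigma$. Each filter output now has exactly its law under the data conditioned on firing. Noise alone gives each output its law conditioned on silence.

Let $y$ be noise alone with probability $t$, and the field just constructed otherwise. Averaging Observation 2 over the Gaussian components of $y$ gives

$$L\le t\ln\kappa+\frac{n_f}n(\rho_f-t)\Delta_f+\frac{n_c}n(\rho_c-t)\Delta_c+O(1).\tag{10}$$

Here $n_f$ and $n_c$ count the filter positions, both are $(2-o(1))n$, and the $O(1)$ term does not depend on the potentials.

Compare equations 9 and 10. The choice $t=\rho_f$ gives $\Delta_c\le-(\beta-o(1))\ln\kappa$. The choice $t=\rho_c$ gives $\Delta_f\ge(\frac12+\beta-o(1))\ln\kappa$. ∎

### 2.4. Summary: how good can a sparse model be?

The best likelihood of a cooperative model is set by the volume that quiet filters can span. Such a model gives its greatest reward when quiet filters are all quiet together. Roughly speaking, it cannot rate images in which every filter is silent at most 70% of the time above an ensemble that is 70% blank images and 30% noise.

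Inverted potentials correct an overcount. Inside a flat region there are two vanishing derivatives per pixel but only one independent constraint. A penalty on silent coarse filters takes back the excess reward. Unlike the explanation in [20], this mechanism needs no bound on the intensities.

## 3. Quiet Basis Algorithm

We now prove Theorem 1(b). The construction never samples from a model or evaluates a partition function. Its second step is Edmonds' greedy rule [5] applied to a log determinant.

**Step 1:** For $j=1,\dots,K-1$, choose $n$ filters in $\mathcal U_{j/K}$ that attain $g(j/K)$. List all $m=(K-1)n$ filters as $u_1,\dots,u_m$, in order of decreasing level $t_i$.

**Step 2:** Compute

$$\gamma_i=\tfrac12\ln\Big(1+u_i^T\big(I+\textstyle\sum_{l<i}u_lu_l^T\big)^{-1}u_i\Big).$$

**Step 3:** Output

$$E(x)=\frac12\|x\|^2-\sum_{i=1}^m\gamma_ie^{-(u_i^Tx)^2/K}.$$

Expanding $\exp(\gamma e^{-z^2/K})$ in powers of $\gamma$ shows that it is a GSM. With the $n$ Gaussian pixel terms, there are $Kn$ experts.

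**Proof of Theorem 1(b):** For a set $B$ of indices, let $v(B)$ be the volume of the parallelepiped spanned by its filters, with $v(\emptyset)=1$. For every set $S$,

$$\exp\sum_{i\in S}\gamma_i\le\det\Big(I+\sum_{i\in S}u_iu_i^T\Big)^{1/2}=\Big(\sum_{B\subseteq S}v(B)^2\Big)^{1/2}\le\sum_{B\subseteq S}v(B).\tag{11}$$

To see the first inequality, note that dropping the terms $l\notin S$ from step 2 can only increase $\gamma_i$. The resulting sum telescopes by the matrix determinant lemma. Equality holds there when $S$ is an initial segment.

*The partition function.* First consider hard thresholds:

$$Z(r)=\int\exp\Big(-\tfrac12\|x\|^2+\sum_i\gamma_i1_{|u_i^Tx|\le r}\Big)dx.$$

Suppose the filters in $B$ are linearly independent. The set on which all their outputs are at most $r$ in magnitude has standard Gaussian measure at most $a^{|B|}/v(B)$, where $a=r\sqrt{2/\pi}$. Dependent sets have $v(B)=0$. With $\theta=1/(1+(K-1)a)$, equation 11 gives

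$$\frac{Z(r)}{(2\pi)^{n/2}}\le\sum_{k\le n}\binom mka^k\le\theta^{-n}(1+a\theta)^m\le(e/\theta)^n.$$

Now $e^{-z^2/K}=\int_0^\infty1_{z^2\le Ks}\,e^{-s}ds$. Hölder's inequality therefore gives $\ln Z\le\int_0^\infty e^{-s}\ln Z(\sqrt{Ks})\,ds$. Under this average the mean of $a$ is $\sqrt{K/2}$. By concavity of the logarithm,

$$\frac{\ln Z}n\le\frac12\ln2\pi+1+\ln\Big(1+(K-1)\sqrt{K/2}\Big)\le\frac12\ln2\pi+1+\frac32\ln K.\tag{12}$$

*The energy of the data.* Quietness gives $\langle e^{-(u_i^Tx)^2/K}\rangle\ge(1-1/K)t_i$. The set $\{i:t_i\ge j/K\}$ is an initial segment containing the basis chosen at level $j/K$. By the equality case of equation 11, its weights sum to at least $ng^+(j/K)$, where $g^+=\max(g,0)$. Hence

$$\frac1n\sum_i\gamma_it_i\ge\frac1K\sum_{j=1}^{K-1}g^+(j/K)\ge\int_{1/K}^1g^+(t)\,dt.$$

By equation 3, the last integral is at most $1+\ln\kappa$ and at least $\int_0^1g-(1+\ln\kappa+\ln K)/K$. Therefore

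$$-\frac{\langle E(x)\rangle}n\ge\int_0^1g(t)\,dt-\frac{2+2\ln\kappa+\ln K}K-\frac12.$$

Subtract equation 12 and use $(2+\ln K)/K\le3/2$. ∎

## 4. Examples

The first two examples show that the error in Theorem 1 has the right order. The third shows that the gap in Theorem 2 can be a large factor.

**A loss of $\ln\ln\kappa$ is unavoidable.** Let $n=1$ and $x=\pm\kappa^{-s}$, with a fair sign and $s$ uniform on $[0,1]$. Then $g(t)=(1-t)\ln\kappa$. The true density is $1/(2|x|\ln\kappa)$, with likelihood $\frac12\ln\kappa-\ln(2\ln\kappa)$. So every model is at least $\ln\ln\kappa-1$ below $G$.

**The rate $(\ln\kappa)/K$ is unavoidable.** Let $n=2$, $m=4K+4$ and $a_j=\kappa^{j/m-1}$. Let $v_j$ be the unit vector at angle $j\pi/m$. Choose $j$ uniformly from $1,\dots,m$, and let $x$ be zero-mean Gaussian with standard deviation $a_j$ along $v_j$ and $a_{j-1}$ across it. The standard deviation $s_j(u)$ of $u^Tx$ in component $j$ is nondecreasing in $j$.

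Put $t=(j-1+\theta)/m$ with $0<\theta<1$. A filter that is quiet at level $t$ must have $s_j(u)\le m/\theta$. By Chebyshev's inequality, $s_j(u)^2\le(1-\theta)/m$ is sufficient. With $h_j=-\frac12\ln(a_ja_{j-1})$, the unrestricted dictionary therefore has

$$h_j+\tfrac12\ln\frac{1-\theta}m\le g(t)\le h_j+\ln\frac m\theta.$$

Now restrict the dictionary to multiples of any $2K$ filters and the two pixel filters. Each is at an angle of less than $\pi/(2m)$ from the normal of at most one $v_j$. So for at least half of the indices $j$, every allowed filter has $s_j(u)\ge a_j\|u\|/m$. For these $j$, the restricted function is at most

$$h_j-\frac{\ln\kappa}{2m}+\ln\frac{m^2}\theta.$$

By Theorem 1(a), every cooperative model with $2K$ filters is at least $\frac{\ln\kappa}{16(K+1)}-O(\ln K)$ below the unrestricted ceiling.

**Straight edges.** Cut the plane by a Poisson line process of intensity $\lambda\,dz\,d\theta$, with $\theta\in[0,\pi)$. Let the regions be the sets of pixels in each cell. The cells are bounded and have intensity $\pi\lambda^2$ [18], so $d\le\pi\lambda^2$.

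This is a mosaic. Let $v'\ne0$ be the left or upper neighbor of $v$. With positive probability, three lines enclose $0$ in a tiny triangle while no line separates $v$ from $v'$. This gives (A2) and $\langle I_0\rangle>0$. The covariances decay because $I_0$ can be approximated using only lines that meet a bounded disk, and two distant disks rarely meet a common line.

Take a filter with $k\ge2$ taps that sum to zero. It fires whenever some line of the process has a nonzero sum of taps on one side. Sweep a line in a generic direction $\theta$. The sum changes at every tap, so it is nonzero on at least one of the two adjacent intervals, and that interval is bounded. The offsets with nonzero sum thus have total length at least $\frac12\sum_pD_p(\theta)$, where $D_p$ is the projected distance from tap $p$ to the nearest other tap.

Distinct taps are at least one apart. So for $z\le1$, the directions with $D_p\le z$ have measure at most $2(k-1)\arcsin z\le\pi(k-1)z$. Hence $\int D_p\,d\theta\ge\pi/(2(k-1))$, and the lines that make the filter fire have measure at least $\pi/4$. We conclude that

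$$1-\rho^*\ge1-e^{-\pi\lambda/4},\qquad d\le\pi\lambda^2.$$

To leading order, coding an image at the precision of its noise costs $\ln\kappa-L$ nats per pixel. By Theorem 2, cooperative models need $(1-\rho^*)\ln\kappa$, while inverted potentials come arbitrarily close to $d\ln\kappa$. The ratio is at least of order $1/\lambda$, the diameter of a region. Cooperative models pay for the length of the boundaries, whereas models with inverted potentials need only pay for the number of regions.

## 5. Discussion

The principle that good filters fire rarely can be made quantitative. It determines the best likelihood of sparse filter models on any distribution, up to an error of optimal order. It also exposes a limit of these models. On images with occlusion, the shortfall cannot be removed by better learning, larger filters, positively coupled variances or deeper concave pooling. This agrees with the observed success of Gaussian mixtures [23], which are not subject to the ceiling. The mixture of flat and rough fields in our proofs resembles the coexisting phases that Biskup and Kotecký found for a GSM potential on gradients [2].

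These results have three limitations. Theorem 1 holds for all $n$ and $\kappa\ge3$, but its constants are too large to rank practical models of 8-bit photographs. Theorems 2 and 3 concern idealized images at low noise, and at a fixed noise level the lower order terms may favor large oriented filters. Finally, we do not claim that the quiet bases of section 3 can be found efficiently when the dictionary is unrestricted.

## References

[1] J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[2] M. Biskup and R. Kotecký. Phase coexistence of gradient Gibbs states. *Probab. Theory Related Fields*, 139, 2007.

[3] E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19, 2009.

[4] Y. Chen and T. Pock. Trainable nonlinear reaction diffusion: a flexible framework for fast and effective image restoration. *IEEE Trans. PAMI*, 39, 2017.

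[5] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[6] J. Eichhorn, F. Sinz, and M. Bethge. Natural image coding in V1: how much use is orientation selectivity? *PLoS Comput. Biol.*, 5(4), 2009.

[7] Q. Gao and S. Roth. How well do filter-based MRFs model natural images? In *DAGM*, 2012.

[8] N. Heess, C. K. I. Williams, and G. E. Hinton. Learning generative texture models with extended Fields-of-Experts. In *BMVC*, 2009.

[9] S. Jegelka and J. Bilmes. Submodularity beyond submodular energies: coupling edges in graph cuts. In *CVPR*, 2011.

[10] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 10, 1980.

[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

[12] R. Kikuchi. A theory of cooperative phenomena. *Phys. Rev.*, 81, 1951.

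[13] A. B. Lee, D. Mumford, and J. Huang. Occlusion models for natural images: a statistical study of a scale-invariant dead leaves model. *IJCV*, 41, 2001.

[14] G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly*, 60, 1953.

[15] A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015.

[16] S. Osindero, M. Welling, and G. E. Hinton. Topographic product models applied to natural scene statistics. *Neural Computation*, 18, 2006.

[17] S. Roth and M. J. Black. Fields of experts: a framework for learning image priors. In *CVPR*, 2005.

[18] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[19] J. Sohl-Dickstein and B. J. Culpepper. Hamiltonian annealed importance sampling for partition function estimation. arXiv:1205.1925, 2012.

[20] Y. Weiss and W. T. Freeman. What makes a good model of natural images? In *CVPR*, 2007.

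[21] S. C. Zhu and D. Mumford. Prior learning and Gibbs reaction-diffusion. *IEEE Trans. PAMI*, 19, 1997.

[22] S. C. Zhu, Y. Wu, and D. Mumford. Filters, random fields and maximum entropy (FRAME): towards a unified theory for texture modeling. *IJCV*, 27, 1998.

[23] D. Zoran and Y. Weiss. Natural images, Gaussian mixtures and dead leaves. In *NIPS*, 2012.
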